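# Scaling Laws and Compute Allocation for InfoNCE with Finitely Many Negatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive models are trained by mini-batch SGD on a softmax loss, and the batch size fixes the number of negatives. The recent scaling law for bilinear contrastive learning contains no batch size, because it treats full-batch descent on a quadratic limit with infinitely many negatives. In the same Gaussian model, we prove a scaling law for averaged SGD on the symmetric InfoNCE loss with in-batch negatives. The upper and lower bounds match up to constants for every batch size $B\ge2$. Besides approximation, bias and variance, the law has a fourth term, of order $B^{-2\alpha}$ times an explicit power of $\log B$. Its exponent is set by the largest canonical correlation $\kappa$ between the views and has a phase transition: $\alpha=1$ for $\kappa^2\le1/2$, and $\alpha(\alpha+1)\kappa^2=1$ beyond that point. We find the leading constant of the underlying bias and show that no change of temperature removes it. We then solve the allocation problem over model size, data, steps and batch size. The batch size must grow as a power of compute, and changing a single eigenvalue of the data can change the compute exponent.

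## 1 Introduction

Retrieval and multimodal systems rest on embeddings learned by contrast (Chen et al., 2020; Radford et al., 2021). A training step takes $B$ matched pairs and scores all $B^2$ combinations. It then applies the InfoNCE loss (van den Oord et al., 2018), which asks each item to identify its partner among $B$ candidates. The batch size thus has two roles: it averages gradient noise, and it defines the objective. It is also costly, since the score matrix grows quadratically. CLIP was trained with $B=32{,}768$.

An allocation rule for contrastive training must therefore say how large the batch should be. Compute spent on negatives is not available for the model dimension $M$ or the number of steps $L$. To weigh these uses, one needs the order of the error caused by a finite batch, bounded from below as well as from above.

Scaling laws answer such questions for other resources. They have been measured for language models (Kaplan et al., 2020; Hoffmann et al., 2022) and for CLIP (Cherti et al., 2023), and derived for regression with power-law spectra (Bordelon et al., 2024; Lin et al., 2024; Paquette et al., 2024). Chen, Zhou and Zhou (2026b) include mini-batches. In regression, however, the batch size does not alter the expected loss.

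For contrastive learning, Wang and Isola (2020) proved that InfoNCE with normalized embeddings approaches its large-negative limit at rate $O(B^{-1/2})$. Whiteley (2026) obtained an $O(1/B)$ approximation of the population loss. Chen et al. (2022) and Yuan et al. (2022) traced the need for large batches to biased gradients, and Li et al. (2026) gave generalization bounds that improve with the number of negatives. These results bound the effect of a finite batch from above. The closest work is that of Chen, Zhou and Zhou (2026a), who derived a scaling law and an allocation heuristic in a sketched bilinear Gaussian model. They replace InfoNCE by its quadratic limit and use full-batch GD, and they list sampled negatives and mini-batch training as missing from their theory.

We keep their data model and risk, and analyze the softmax loss trained with mini-batches. The paper makes three contributions.

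- **A scaling law for mini-batch InfoNCE.** For every $B\ge2$, we determine the excess risk of averaged SGD up to constants (Theorem 1).
- **A phase transition in the number of negatives.** The InfoNCE minimizer converges at rate $1/B$ only when $\kappa^2<1/2$. Above this threshold its exponent decreases continuously, and tends to $(\sqrt5-1)/2$ as $\kappa\to1$. We give the exact leading term in all regimes (Theorem 2).
- **The compute-optimal batch size.** We find the optimal compute exponent for this algorithm and an allocation that attains it (Proposition 2).

We know of no earlier two-sided scaling law for the InfoNCE excess risk that includes the number of negatives. The new exponent is also of an unusual kind. The other three terms of the law are governed by the tail of the spectrum, while this one is governed by its largest canonical correlation.

**Notation.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on the population spectra, but not on $M$, $B$, $L$ or the stepsize. All $o(\cdot)$ terms are uniform in $M$. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product.

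## 2 Preliminary

### 2.1 Problem Setup

**Paired views and risk.** We use the model of Chen, Zhou and Zhou (2026a). A latent $z\sim\mathcal N(0,\Lambda_z)$ and two independent noises $\epsilon_x,\epsilon_y\sim\mathcal N(0,\Lambda_\epsilon)$ live in an infinite-dimensional space. For a sketch $S$ with $M$ rows, the learner sees
$$\tilde x=S(z+\epsilon_x),\qquad \tilde y=S(z+\epsilon_y).$$
Write $\Sigma=\mathbb E\tilde x\tilde x^\top$ and $C_M=\mathbb E\tilde x\tilde y^\top$. The score is $\tilde x^\top A\tilde y$, with the temperature absorbed into $A\in\mathbb R^{M\times M}$. Its risk is the contrastive log-loss against infinitely many independent candidates $\tilde y'$:
$$\mathcal R_M(A)=\mathbb E\log\mathbb E_{\tilde y'}e^{\tilde x^\top A(\tilde y'-\tilde y)}=-\langle A,C_M\rangle+\tfrac12\operatorname{tr}(A^\top\Sigma A\Sigma).$$
The infimum of the corresponding unsketched risk is denoted by $\mathcal R_{\rm irr}$.

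**InfoNCE with in-batch negatives.** For $B$ independent pairs, put $s_{ij}=\tilde x_i^\top A\tilde y_j$ and
$$\ell(A)=\frac1{2B}\sum_{i=1}^B\left[\log\Big(\frac1B\sum_{j=1}^Be^{s_{ij}-s_{ii}}\Big)+\log\Big(\frac1B\sum_{j=1}^Be^{s_{ji}-s_{ii}}\Big)\right].$$
This is the symmetric CLIP loss of the score matrix, minus the constant $\log B$.

**Mini-batch SGD.** Let $\ell_t$ be the loss on a fresh batch at step $t$. We use a constant stepsize and average the iterates (Polyak and Juditsky, 1992):
$$A_0=0,\qquad A_t=A_{t-1}-\gamma\nabla\ell_t(A_{t-1}),\qquad \bar A=\frac1L\sum_{t=0}^{L-1}A_t .$$
The sample size is $N=BL$, and the optimization horizon is $R=\gamma L$.

### 2.2 Assumptions

**Assumption 1 (Aligned power-law spectra).** The operators $\Lambda_z$ and $\Lambda_\epsilon$ share an eigenbasis. Their eigenvalues satisfy $\lambda_{z,i}\asymp i^{-b-\delta}$ and $\lambda_{\epsilon,i}\asymp i^{-b}$, where $b>1$ and $q:=2\delta-1\in(0,4b)$.

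The canonical correlations are $\kappa_i=\lambda_{z,i}/(\lambda_{z,i}+\lambda_{\epsilon,i})\asymp i^{-\delta}$, and $\mathcal R_{\rm irr}=-\frac12\sum_i\kappa_i^2$. We set
$$\kappa=\max_i\kappa_i\in(0,1),\qquad \mathcal T=\{i:\kappa_i=\kappa\},\qquad r=|\mathcal T|.$$

**Assumption 2 (Stepsize and horizon).** For sufficiently large constants $C_0=C_0(b,q)$ and $N_0$,
$$N\ge N_0,\qquad \gamma\le(\log N)^{-C_0},\qquad R\ge(\log N)^{C_0}.$$

Up to logarithms, this asks only for a stable stepsize and a nontrivial horizon. It does not tie $M$ to $N$ or $R$.

**Assumption 3 (Spectral truncation sketch).** In some orthonormal basis of $\mathbb R^M$, we have $\Sigma=\operatorname{diag}(\mu_i)_{i\le M}$ and $C_M=\operatorname{diag}(\kappa_i\mu_i)_{i\le M}$, with $\mu_i\asymp i^{-b}$. Moreover $\mathcal T\subsetneq\{1,\dots,M\}$.

This is the sketch of the earlier work, with $M$ larger than a constant. SGD commutes with an orthogonal change of basis, so we work in the basis above. Define
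$$x=\Sigma^{-1/2}\tilde x,\quad y=\Sigma^{-1/2}\tilde y,\quad Z=\Sigma^{1/2}A\Sigma^{1/2},\quad K=\operatorname{diag}(\kappa_i)_{i\le M}.$$
Then $x$ and $y$ are standard Gaussian with cross-covariance $K$, and
$$\mathcal R_M(A)-\mathcal R_{\rm irr}=\frac12\sum_{i>M}\kappa_i^2+\frac12\|Z-K\|_F^2. \tag{1}$$
We write $F_B(Z)=\mathbb E\ell(A)$ and $F_\infty(Z)=\mathcal R_M(A)$. Both functions are convex.

## 3 Main Results

### 3.1 Scaling Laws Backbone

We begin with an exact comparison between InfoNCE and its quadratic limit. Take an anchor $x$, its partner $y_1$, and independent negatives $y_2,\dots,y_B$. Let
$$p_j=\frac{e^{x^\top Zy_j}}{\sum_{l=1}^Be^{x^\top Zy_l}},\qquad Q=\sum_{j\ge2}p_j^2,\qquad F_B^\to(Z)=-\mathbb E\log(Bp_1).$$
Thus $Q$ is the probability that two draws from the softmax select the same negative.

**Proposition 1 (Gradient decomposition).** *We have $F_B(Z)=\frac12[F_B^\to(Z)+F_B^\to(Z^\top)]$, and*
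$$\nabla F_B^\to(Z)=\underbrace{Z-K}_{\text{quadratic limit}}-\underbrace{\mathbb E[Qxx^\top]Z}_{\text{negative collisions}}+\underbrace{\mathbb E[p_1(1-p_1)xx^\top]Z(I-K^2)-\mathbb E[p_1xx^\top](Z-K)}_{\text{positive in the denominator}}.$$

The size of the correction is described by
$$\alpha=\min\left\{1,\ \sqrt{\frac1{\kappa^2}+\frac14}-\frac12\right\},\qquad
\beta(B)=\begin{cases}B^{-1},&\kappa^2<\frac12,\\[2pt] B^{-1}(\log B)^{r/2+1},&\kappa^2=\frac12,\\[2pt] B^{-\alpha}(\log B)^{r/2},&\kappa^2>\frac12.\end{cases}$$
Since $\kappa<1$, we always have $\alpha>(\sqrt5-1)/2>0.618$. We also need the product effective dimension of Chen, Zhou and Zhou (2026a),
$$d_{\rm prod}(R,M)=\sum_{i,j\le M}\min\{1,(R\mu_i\mu_j)^2\}.$$
It equals $\min\{M^2,R^{1/b}\}$ up to a logarithmic factor.

**Theorem 1 (Scaling law for mini-batch SGD on InfoNCE).** *Under Assumptions 1–3, for every batch size $B\ge2$,*
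$$\mathbb E\,\mathcal R_M(\bar A)-\mathcal R_{\rm irr}\ \asymp\ \underbrace{M^{-q}}_{\text{approximation}}+\underbrace{R^{-q/(2b)}}_{\text{SGD bias}}+\underbrace{\frac{d_{\rm prod}(R,M)}{N}}_{\text{SGD variance}}+\underbrace{\beta(B)^2}_{\text{finite negatives}}.$$

**Interpretation of the scaling law.** The first three terms have the form found for full-batch GD on the quadratic limit. They survive the softmax, the stochastic updates and the sharing of negatives. Here they hold without a cross term and without the restriction $R\lesssim\min\{N/M,M^{2b}\}$. The fourth term is a floor that more data, more steps and a larger model cannot lower.

The next theorem identifies the floor. Define a diagonal matrix $\Theta$ as follows. If $\kappa^2<1/2$, let
$$\Theta_{ii}=\kappa_i\left(\frac{\Pi_-}{1-2\kappa_i^2}-\frac{\Pi_+}{1-\kappa_i^2}\right),\qquad \Pi_-=\prod_{j\le M}(1-2\kappa_j^2)^{-1/2},\qquad \Pi_+=\prod_{j\le M}(1-\kappa_j^2)^{-1}.$$
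If $\kappa^2\ge1/2$, let $\Theta_{ii}=0$ for $i\notin\mathcal T$, and for $i\in\mathcal T$ let
$$\Theta_{ii}=\frac{\kappa\,c_\alpha\,\Pi_0}{\Gamma(\frac r2+1)\,[\kappa^2(2\alpha+1)]^{r/2+1}},\qquad \Pi_0=\prod_{j\le M,\ j\notin\mathcal T}\Big(1-\frac{\kappa_j^2}{\kappa^2}\Big)^{-1/2}.$$
Here $c_\alpha=\pi\alpha/\sin(\pi\alpha)$ for $\alpha<1$, and $c_1=2/(r+2)$.

**Theorem 2 (Finite-batch bias).** *Suppose Assumptions 1 and 3 hold.*

1. *For every $B\ge2$, $\langle\nabla F_B(K),K\rangle<0$. In particular, no finite batch gives the risk minimizer $K$.*
2. *For large $B$, the loss $F_B$ has a unique minimizer $Z^\star_B$. As $B\to\infty$,*
$$\|Z^\star_B-K-\beta(B)\Theta\|_F=o(\beta(B)).$$
3. *For large $B$ and every number of test candidates $G$ with $2B\le G\le\infty$,*
$$\inf_{t\in\mathbb R}F_G(tZ^\star_B)-\min_ZF_G(Z)\asymp\beta(B)^2 .$$

Below the threshold, the bias is spread over all directions. From the threshold on, it concentrates on the most correlated directions, which InfoNCE overweights. Part 3 shows that retuning the temperature does not remove the floor. It also shows that the floor is already present when the test gallery is twice the training batch. By part 2, the extrapolation $2Z^\star_{2B}-Z^\star_B$, which cancels a $1/B$ bias, still has error of order $\beta(B)$ when $\kappa^2>1/2$.

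**Proof sketch.** At $Z=K$, normalize the softmax weight $w$ of a negative to have conditional mean one. Its moments of order $a\ge1$ are
$$\mathbb Ew^a=\prod_i\big(1-a(a-1)\kappa_i^2\big)^{-1/2},$$
and they are finite only while $a(a-1)\kappa^2<1$. If the second moment is finite, then $\mathbb EQ\asymp1/B$. If $\kappa^2>1/2$, then $\mathbb EQ$ comes from rare anchors for which one negative weighs as much as all the others together. An exponential change of measure gives the exact contribution of these anchors.

For large batches, we compare SGD with a linear recursion. The gradient of $F_B$ is affine up to a map with Lipschitz constant $O(B^{-3/5})$, and the iterates fluctuate by $O(B^{-1/2})$. The product of these quantities is $o(1/B)$, so it lies below the floor. The gradient noise needs care, because one negative can attract many anchors. Its variance is still of order $1/B$ as long as $\|Z\|$ stays away from one. For small batches, the floor dominates the SGD bias and variance, and convexity suffices.

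### 3.2 Compute Budget Allocation

**Compute proxy.** A step takes order $BM^2$ operations to apply $A$ and form its gradient, and order $B^2M$ to handle the score matrix. We therefore count
$$\mathcal C=L(BM^2+B^2M)=NM(M+B).$$
Define
$$h=\frac q{2\alpha},\qquad n=\max\{q+2,\ 2b+h\},\qquad \omega=n+1+\max\{1,h\}.$$

**Proposition 2 (Compute allocation).** *Minimize $\mathbb E\mathcal R_M(\bar A)-\mathcal R_{\rm irr}$ over all $(M,B,L,\gamma)$ that satisfy Assumptions 1–3 and cost at most $\mathcal C$. For large $\mathcal C$, the optimal value is $\mathcal C^{-q/\omega}$ up to logarithmic factors. Up to such factors, it is attained by*
$$M=\mathcal C^{1/\omega},\qquad B=\mathcal C^{h/\omega},\qquad N=\mathcal C^{n/\omega},\qquad R=\mathcal C^{2b/\omega},$$
*and no smaller batch attains it.*

**Choosing time steps and learning rate.** The remaining parameters are $L=N/B$ and $\gamma=R/L$. The stepsize is nearly constant when $n=2b+h$. Otherwise it decreases as a power of compute.

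**Allocation intuition.** To learn $k$ directions, and so reach error $k^{-q}$, one needs $k^{2b}$ steps, $k^{q+2}$ pairs and $k^h$ negatives. Negatives can raise the cost in two ways. If $2b+h>q+2$, filling the batches takes more data than variance control requires. If $h>1$, the score matrix costs more than the model. This gives four values of $\omega$:

| | $2b+h\le q+2$ | $2b+h>q+2$ |
|---|---|---|
| $h\le1$ | $q+4$ | $2b+h+2$ |
| $h>1$ | $q+h+3$ | $2b+2h+1$ |

In three of the four regimes, the compute exponent depends on $\kappa$ once $\kappa^2>1/2$.

## 4 A Worked Example

Take $b=1.1$ and $q=2$, the exponents in the experiments of Chen, Zhou and Zhou (2026a). Varying $\lambda_{z,1}$ changes the top correlation and leaves both power laws intact. The values below are computed from Proposition 2. We report no simulations.

| $\kappa$ | $\alpha$ | Optimal batch size | Optimal excess risk |
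|---|---|---|---|
| $\le1/\sqrt2$ | $1$ | $\mathcal C^{0.167}$ | $\mathcal C^{-0.333}$ |
| $0.8$ | $0.846$ | $\mathcal C^{0.191}$ | $\mathcal C^{-0.324}$ |
| $0.9$ | $0.718$ | $\mathcal C^{0.218}$ | $\mathcal C^{-0.313}$ |
| $\to1$ | $0.618$ | $\mathcal C^{0.244}$ | $\mathcal C^{-0.302}$ |

Making one feature easier to match forces larger batches and slows the decay of the excess risk.

## 5 Inspirations and Limitations

The model, the risk and the product effective dimension are due to Chen, Zhou and Zhou (2026a). Given the anchor, the softmax over negatives is the random energy model of Derrida (1981). Using Gaussian integration by parts to produce a collision probability is standard in spin-glass theory (Talagrand, 2011). The $1/B$ regime parallels the bias of self-normalized importance sampling with square-integrable weights (Agapiou et al., 2017). The small-batch argument builds on the usual convex SGD inequality (Nemirovski et al., 2009).

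The results have the following limits.

- **The floor comes from the score class.** A bilinear score cannot express the quadratic terms of the Gaussian log density ratio. With a well-specified score, InfoNCE is consistent for any number of negatives (Ma and Collins, 2018).
- **The data are Gaussian.** The formula for $\alpha$ uses this. We do not treat normalized or nonlinear encoders. Our constants deteriorate as $\sum_i\kappa_i^2$ grows and as $\kappa^2$ approaches $1/2$ or $1$.
- **The algorithm is fixed.** We study one-pass averaged SGD with a stepsize below an inverse power of $\log N$. Proposition 2 is optimal within this family, and we make no claim about other optimizers.

## 6 Conclusion

In the bilinear Gaussian model, mini-batch InfoNCE obeys a four-term scaling law at every batch size. The term due to finitely many negatives has a phase transition at $\kappa^2=1/2$. It forces the batch size to grow polynomially with compute, at a rate determined by the strongest shared feature together with the spectral tails. It remains open whether the tail index of the softmax weights plays the same role for nonlinear encoders, and how stored negatives or repeated passes change the allocation.

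---

# Supplementary Material

## Catalogue of the Supplementary Material

| Part | Contents |
|---|---|
| A. Preliminary | Notation and proofs of the main statements from the lemmas |
| B. Finite-Batch Bias | Sign and asymptotics of $\nabla F_B(K)$ |
| C. SGD with Large Batches | Comparison with a linear recursion |
| D. SGD with Small Batches | Convergence to the InfoNCE optimum |
| E. Auxiliary Lemmas | Softmax weights, curvature and gradient noise |

## A Preliminary

### A.1 Appendix notation

For one anchor, put $u=Z^\top x$ and $w_j=\exp(u^\top y_j-|u|^2/2)$, so that $p_j=w_j/\sum_lw_l$. For $j\ge2$ and $0\preceq H\prec I$,
$$\mathbb E[w_j^a\mid x]=e^{a(a-1)|u|^2/2},\qquad \mathbb Ee^{x^\top Hx/2}=\det(I-H)^{-1/2}\le\exp\frac{\operatorname{tr}H}{2(1-\|H\|)}. \tag{2}$$
Let $\kappa'=(1+\kappa)/2$ and $\varepsilon=B^{-3/5}$, and define
$$\mathcal G=\{Z:\|Z\|\le\kappa',\ \|Z\|_F\le\|K\|_F+1\},$$
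$$J=\nabla F_B(K),\qquad \rho(Z)=\nabla F_B(Z)-(Z-K)-J.$$
The set $\mathcal G$ is convex and closed under transposition. It is bounded uniformly in $M$, since $\sum_i\kappa_i^2<\infty$.

A random variable has *bounded moments* if each of its $L^p$ norms is bounded uniformly in $M$, $B$, all indices and $Z\in\mathcal G$. Examples are $|u|$, $|Zy_j|$, and $x^\top Dy_j$ for $\|D\|_F=1$. A maximum of $m$ such variables has $L^p$ norm $O_p(m^{1/p})$.

For a batch, let $p_{ij}$ and $w_{ij}$ be the weights of anchor $i$. Put $u_i=Z^\top x_i$ and $\bar y_i=\sum_jp_{ij}y_j$. The batch gradient $g(Z)=\nabla_Z\ell$ is the average of
$$g^\to(Z)=\frac1B\sum_ix_i(\bar y_i-y_i)^\top$$
and the analogous term with the views exchanged. For every $Z$ and $p\ge1$,
$$|g_{kl}(Z)|\le\bar g_{kl}:=2\max_i|x_{ik}|\max_j|y_{jl}|,\qquad \|\bar g_{kl}\|_{L^p}\lesssim p+\log B. \tag{3}$$
With $\mathscr H(X)=\Sigma X\Sigma$, the SGD recursion is $Z_t=Z_{t-1}-\gamma\mathscr Hg_t(Z_{t-1})$. We write $\bar Z$ for the averaged iterate.

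### A.2 Proof of Proposition 1

The formula for $F_B$ holds because $(x,y)$ and $(y,x)$ have the same law. Differentiation gives $\nabla F_B^\to(Z)=\mathbb E\,x(\sum_jp_jy_j-y_1)^\top$.

Given $x$, the vectors $y_j$ are independent, with $y_1\sim\mathcal N(Kx,I-K^2)$ and $y_j\sim\mathcal N(0,I)$ for $j\ge2$. Also $\nabla_{y_j}p_j=p_j(1-p_j)u$. Gaussian integration by parts gives
$$\sum_{j\ge2}\mathbb E[p_jy_j\mid x]=\mathbb E[1-p_1-Q\mid x]\,u,$$
$$\mathbb E[(p_1-1)y_1\mid x]=-\mathbb E[1-p_1\mid x]\,Kx+\mathbb E[p_1(1-p_1)\mid x]\,(I-K^2)u.$$
Add these identities, transpose, multiply on the left by $x$, and take expectations. ∎

### A.3 Proof of Theorem 1

The first term in (1) is of order $M^{-q}$. It therefore suffices to show
$$M^{-q}+\mathbb E\|\bar Z-K\|_F^2\asymp M^{-q}+R^{-q/(2b)}+\frac{d_{\rm prod}(R,M)}N+\beta(B)^2. \tag{4}$$
Lemma 3 proves this for $B\ge(\log N)^6$, and Lemma 4 covers the remaining batch sizes. ∎

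### A.4 Proof of Theorem 2

Part 1 is Lemma 1.

For part 2, the Frobenius ball of radius $(1-\kappa)/2$ about $K$ lies in $\mathcal G$. On this ball $\rho$ is $O(\varepsilon)$-Lipschitz by Lemma 6. Also $\rho(K)=0$, and $\|J\|_F\to0$ by Lemma 2. For large $B$, the map $Z\mapsto K-J-\rho(Z)$ is thus a contraction of the ball. Its fixed point $Z_B^\star$ is stationary for $F_B$ and satisfies $\|Z_B^\star-K+J\|_F\lesssim\varepsilon\|J\|_F$.

The Hessian of $F_B$ on the ball is $I+O(\varepsilon)$. With $d=\|Z-Z_B^\star\|_F$, convexity gives
$$F_B(Z)-F_B(Z^\star_B)\gtrsim\min\{d^2,d\}\ \text{ for all }Z,\qquad F_B(Z)-F_B(Z^\star_B)\lesssim d^2\ \text{ on the ball}. \tag{5}$$
So $Z_B^\star$ is the unique minimizer, and its expansion follows from Lemma 2.

For part 3, put $Z^\star_\infty=K$ and $\beta(\infty)=0$. Uniformly in $G\ge2B$, we have $\beta(G)\le(2^{-\alpha}+o(1))\beta(B)$. By part 2, the distance from $Z_G^\star$ to the line $\mathbb RZ_B^\star$ is
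$$(\beta(B)-\beta(G))\operatorname{dist}(\Theta,\mathbb RK)+o(\beta(B)).$$
This is of order $\beta(B)$ by Lemma 2. Applying (5) to $F_G$ gives the lower bound, and $t=1$ gives the upper bound. ∎

### A.5 Proof of Proposition 2

Suppose an admissible choice has excess risk $k^{-q}$. Theorem 1 forces
$$M\gtrsim k,\qquad R\gtrsim k^{2b},\qquad B\gtrsim k^h.$$
The first two bounds give $d_{\rm prod}\gtrsim k^2$, so the variance term forces $N\gtrsim k^{q+2}$. Since $\gamma\le1$, we also have $N\ge BR\gtrsim k^{2b+h}$. Hence $\mathcal C\ge NM(M+B)\gtrsim k^\omega$. This proves the lower bounds on the risk and on the batch size.

Conversely, for large $k$ take
$$M=\lceil k\rceil,\quad B=\lceil k^h\rceil,\quad L=\lceil k^{n-h}(\log k)^{C_0+1}\rceil,\quad \gamma=k^{2b}/L.$$
Assumption 2 holds because $n-h\ge2b$ and $\log N\asymp\log k$. As $d_{\rm prod}\le M^2$, the excess risk is $O(k^{-q}(\log k)^{r+2})$. The cost is $O(k^\omega(\log k)^{C_0+1})$. ∎

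## B Finite-Batch Bias

Throughout this section $Z=K$. Put
$$\sigma^2=\sum_i\kappa_i^2x_i^2,\qquad V=\sum_i\kappa_i^2(1-\kappa_i^2)x_i^2,$$
where $x_i$ now denotes a coordinate of the anchor. Given $x$, the scores $s_j=x^\top Ky_j$ are independent, with $s_1\sim\mathcal N(\sigma^2,V)$ and $s_j\sim\mathcal N(0,\sigma^2)$ for $j\ge2$. Their law is unchanged when coordinates of $x$ change sign. Proposition 1 therefore shows that $J$ is diagonal, with
$$J_{ii}=-\kappa_i\,\mathbb E\big[x_i^2\{Q-(1-\kappa_i^2)p_1(1-p_1)\}\big]. \tag{6}$$

### B.1 The sign of the bias

**Lemma 1.** *For each $B\ge2$ there is $c_B>0$, independent of $M$, such that $\langle J,K\rangle\le-c_B$.*

*Proof.* By (6) and exchangeability of the negatives,
$$-\langle J,K\rangle=(B-1)\,\mathbb E[\sigma^2p_2^2-Vp_1p_2].$$
We show that the conditional expectation given $x$ is positive whenever $0<V<\sigma^2$. Apply $D^{-2}=\int_0^\infty\lambda e^{-\lambda D}d\lambda$ to $D=\sum_je^{s_j}$. By conditional independence, it suffices to prove for each $\lambda>0$ that
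$$\sigma^2\,\frac{\mathbb Ee^{2s_2-\lambda e^{s_2}}}{\mathbb Ee^{s_2-\lambda e^{s_2}}}>V\,\frac{\mathbb Ee^{s_1-\lambda e^{s_1}}}{\mathbb Ee^{-\lambda e^{s_1}}}.$$
Tilting by $e^{s_2}$ moves the mean of $s_2$ to $\sigma^2$. With $\lambda'=\lambda e^{\sigma^2}$, the inequality becomes $\Psi(\sigma^2)>\Psi(V)$, where
$$\Psi(v)=v\lambda'\,\frac{\mathbb Ee^{t-\lambda'e^t}}{\mathbb Ee^{-\lambda'e^t}},\qquad t\sim\mathcal N(0,v).$$

Let $\mathbb E_v$ refer to the density proportional to $\exp(-\lambda'e^t-t^2/(2v))$. Integrating by parts and then conditioning on $|t|$ gives
$$\Psi(v)=-\mathbb E_v[t]=\mathbb E_v\big[\,|t|\tanh(\lambda'\sinh|t|)\big].$$
The last integrand is strictly increasing in $|t|$. For $v'>v$, the likelihood ratio of the law with parameter $v'$ to the law with parameter $v$ is also strictly increasing in $|t|$. Hence $\Psi$ is strictly increasing, which proves positivity.

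The conditional expectation is continuous in $(\sigma^2,V)$. For a large constant $C$, the event $\{|x_1|\ge1,\ \sigma^2\le C\}$ has probability bounded below. On this event $V\ge\kappa_1^2(1-\kappa_1^2)$ and $\sigma^2-V\ge\kappa_1^4$. Compactness gives a bound independent of $M$. ∎

### B.2 The size of the bias

**Lemma 2.** *As $B\to\infty$, $\|J+\beta(B)\Theta\|_F=o(\beta(B))$. Moreover $\|\Theta\|_F\asymp1$, $\operatorname{dist}(\Theta,\mathbb RK)\asymp1$, and $\Theta_{ii}\asymp1$ for $i\in\mathcal T$.*

*Proof.* All estimates below are uniform in $i$ and $M$. Since (6) has the square-summable factor $\kappa_i$, they imply convergence in Frobenius norm. Let $\mathcal B$ be the event in Lemma 5. Part (a) of that lemma and Hölder's inequality give $\mathbb E[x_i^2\mathbf 1_{\mathcal B}]=o(1/B)$.

*Step 1: the positive term.* For $a>0$,
$$\mathbb E[w_1^a\mid x]=\exp\Big(\frac12\sum_j\kappa_j^2\{a+a^2(1-\kappa_j^2)\}x_j^2\Big).$$
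At $a=1$, the coefficient of $x_j^2/2$ is $1-(1-\kappa_j^2)^2$, which is bounded away from one. By (2), $\mathbb Ew_1^a\lesssim1$ for some $a>1$.

Since $\mathbb E\sigma^2\lesssim1$, the conditional Chebyshev inequality shows that $B^{-1}\sum_jw_j\to1$ in probability. Thus $Bp_1(1-p_1)-w_1\to0$ in probability. Off $\mathcal B$ we have $Bp_1\le16w_1$. Uniform integrability now gives
$$B\,\mathbb E[x_i^2p_1(1-p_1)]=\mathbb E[x_i^2w_1]+o(1)=\frac{\Pi_+}{(1-\kappa_i^2)^2}+o(1). \tag{7}$$
This holds for every $\kappa<1$.

*Step 2: reduction to one negative.* Put $f(t)=t^2/(1+t)^2$ and $Y=B^{-1}\sum_{j\ne2}w_j$. Then $p_2^2=f(w_2/(BY))$, and $Y$ is independent of $w_2$ given $x$. The terms $p_j^2$ of $Q$ for which $\sum_{l\ne j}w_l<B/16$ sum to at most $\mathbf 1_{\mathcal B}$. Hence
$$\mathbb E[x_i^2Q]=(B-1)\,\mathbb E[x_i^2\,\theta(x)f(w_2/B)]+o(1/B), \tag{8}$$
where
$$\theta(x)=\frac{\mathbb E[f(w_2/(BY))\mathbf 1_{Y\ge1/16}\mid x]}{\mathbb E[f(w_2/B)\mid x]}.$$
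The ratio $f(t/Y)/f(t)$ lies between $1$ and $Y^{-2}$, so $0\le\theta\le256$. Both $\mathbb E[w_1/B\mid x]$ and $\operatorname{Var}(B^{-1}\sum_{j\ge3}w_j\mid x)$ are at most $e^{\sigma^2}/B$. It follows that
$$\theta(x)\to1\quad\text{uniformly on }\{\sigma^2\le0.95\log B\}. \tag{9}$$

*Step 3: the case $\kappa^2<1/2$.* By (2), $\mathbb Ew_2^a\lesssim1$ for some $a>2$. Also $B^2f(w_2/B)=w_2^2/(1+w_2/B)^2$. Equations (8) and (9), with uniform integrability, give
$$B\,\mathbb E[x_i^2Q]=\mathbb E[x_i^2e^{\sigma^2}]+o(1)=\frac{\Pi_-}{1-2\kappa_i^2}+o(1).$$
Together with (6) and (7), this is the claimed expansion.

*Step 4: change of measure for $\kappa^2\ge1/2$.* Here $\alpha(1+\alpha)=\kappa^{-2}$. Put $v=\alpha+\frac12>1.118$. For a standard normal variable $\eta$, define
$$\varphi(t)=e^{-(1+\alpha)t}f(e^t)=\frac{e^{(1-\alpha)t}}{(1+e^t)^2},\qquad \psi(s)=\mathbb E\,\varphi(vs+\sqrt s\,\eta-\log B).$$
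Under the conditional law tilted by $w_2^{1+\alpha}$, the variable $\log w_2$ is $\mathcal N(v\sigma^2,\sigma^2)$. By (2),
$$\mathbb E[f(w_2/B)\mid x]=B^{-1-\alpha}e^{\sigma^2/(2\kappa^2)}\psi(\sigma^2). \tag{10}$$

For $k\ge0$, let $I_k=\int_0^\infty s^k\psi(s)\,ds$. By Fubini, $I_k=\int_{\mathbb R}G_k(t)\varphi(t-\log B)\,dt$, where
$$G_k(t)=\int_0^\infty\frac{s^k}{\sqrt{2\pi s}}e^{-(t-vs)^2/(2s)}ds=\sqrt{\frac2\pi}\Big(\frac{|t|}v\Big)^{k+1/2}e^{vt}\,\mathsf K_{k+1/2}(v|t|).$$
The modified Bessel function satisfies $\mathsf K_\nu(t)\sim\sqrt{\pi/(2t)}\,e^{-t}$ as $t\to\infty$. So $G_k(t)\sim t^k/v^{k+1}$ at $+\infty$, and $G_k$ decays exponentially at $-\infty$. The integral also shows that $G_k$ is locally bounded.

If $\alpha<1$, then $\varphi$ decays exponentially in both directions, and $\int\varphi=\Gamma(1-\alpha)\Gamma(1+\alpha)=\pi\alpha/\sin(\pi\alpha)$. If $\alpha=1$, then $\varphi-\mathbf 1_{(-\infty,0)}$ decays exponentially in both directions. Dominated convergence gives
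$$I_k\sim\frac{\pi\alpha}{\sin(\pi\alpha)}\frac{(\log B)^k}{v^{k+1}}\quad(\alpha<1),\qquad I_k\sim\frac{(\log B)^{k+1}}{(k+1)v^{k+1}}\quad(\alpha=1). \tag{11}$$
Finally, $\varphi(t)\le\min\{1,e^{-t/10}\}$, so $\psi(s)\le\min\{1,B^{0.1}e^{-0.106s}\}$. Since $0.106\cdot0.95>0.1$,
$$\int_{0.95\log B}^\infty s^k\psi(s)\,ds\to0. \tag{12}$$

*Step 5: integration over the anchor.* The factor $e^{\sigma^2/(2\kappa^2)}$ in (10) cancels the Gaussian density in the coordinates of $\mathcal T$:
$$e^{\sigma^2/(2\kappa^2)}\,\mathbb P(dx)=\Pi_0\,(2\pi)^{-r/2}dx_{\mathcal T}\otimes\mathbb P'(dx_{\mathcal T^c}).$$
Under $\mathbb P'$, the other coordinates are independent centered Gaussians with variances $(1-\kappa_j^2/\kappa^2)^{-1}\lesssim1$. Write $\sigma^2=s_0+\zeta$, where $s_0=\kappa^2|x_{\mathcal T}|^2$. Then $\mathbb E'\zeta\lesssim1$. The image of $(2\pi)^{-r/2}dx_{\mathcal T}$ under $s_0$ has density $s_0^{r/2-1}/[(2\kappa^2)^{r/2}\Gamma(r/2)]$.

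Let $i\in\mathcal T$. The average of $x_i^2$ at fixed $s_0$ is $s_0/(r\kappa^2)$. So the image of $x_i^2e^{\sigma^2/(2\kappa^2)}\mathbb P(dx)$ under $\sigma^2$ has density
$$C_1\,\mathbb E'(s-\zeta)_+^{r/2},\qquad C_1=\frac{\Pi_0}{(2\kappa^2)^{r/2+1}\Gamma(\frac r2+1)}.$$
This density is at most $C_1s^{r/2}$ and is asymptotic to it as $s\to\infty$. Bounded values of $s$ contribute $O(1)$ to its integral against $\psi$, whereas $I_{r/2}\to\infty$. Combining (8)–(12),
$$\mathbb E[x_i^2Q]=(1+o(1))\,C_1B^{-\alpha}I_{r/2}=(1+o(1))\,\beta(B)\Theta_{ii}/\kappa .$$

Now let $i\notin\mathcal T$. Splitting the integral at $s_0=1$ gives, for every $\zeta\ge0$,
$$\int_0^\infty s_0^{r/2-1}\psi(s_0+\zeta)\,ds_0\lesssim1+I_{(r-1)/2}=o(I_{r/2}).$$
Since $\mathbb E'x_i^2\lesssim1$, we obtain $\mathbb E[x_i^2Q]=o(\beta(B))$. By (7), the positive term is $O(1/B)=o(\beta(B))$ for every $i$. This proves the expansion for $\kappa^2\ge1/2$.

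*Step 6: properties of $\Theta$.* The products that define $\Theta$ lie between $1$ and a constant. For $\kappa^2\ge1/2$, the claims follow because $\Theta$ is supported on $\mathcal T$ and $K$ is not.

For $\kappa^2<1/2$, write $\Theta_{ii}=\kappa_i\chi(\kappa_i^2)$ with $\chi(t)=\Pi_-/(1-2t)-\Pi_+/(1-t)$. Since $\Pi_-\ge\Pi_+\ge1$, we have $\chi(0)\ge0$ and $\chi'\ge1$ on $[0,1/2)$. For $i\in\mathcal T$, this gives $\Theta_{ii}\ge\kappa^3$. For the first index $j\notin\mathcal T$, it gives $\Theta_{ii}/\kappa_i-\Theta_{jj}/\kappa_j\ge\kappa^2-\kappa_j^2$. The claims follow. ∎

## C SGD with Large Batches

**Lemma 3.** *Under Assumptions 1–3, (4) holds when $B\ge(\log N)^6$.*

*Proof.* Here $o(\cdot)$ refers to $N\to\infty$, uniformly in the other parameters. By Lemma 2, $\|J\|_F\asymp\beta(B)$.

*Step 1: an auxiliary recursion.* Let $\operatorname{proj}$ be the Frobenius projection onto $\mathcal G$. Using the same batches as SGD, set $Z_0'=0$ and
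$$Z'_t=Z'_{t-1}-\gamma\mathscr H\,[Z'_{t-1}-K+J+\rho_t+\xi_t],$$
$$\rho_t=\rho(\operatorname{proj}Z'_{t-1}),\qquad \xi_t=(g_t-\nabla F_B)(\operatorname{proj}Z'_{t-1}).$$
This recursion agrees with SGD as long as it stays in $\mathcal G$. By Lemma 6,
$$\|\rho_t\|_F\lesssim\varepsilon\min\{1,\|Z'_{t-1}-K\|_F\}.$$
The $\xi_t$ are martingale differences. By Lemma 7, their entries have conditional variances of order $1/B$.

Put $\mathscr P=I-\gamma\mathscr H$. It multiplies entry $(k,l)$ by $1-\gamma\mu_k\mu_l\in[0,1]$. Solving the recursion gives
$$K-Z_t'=\mathscr P^tK+(I-\mathscr P^t)J+m_t+e_t, \tag{13}$$
$$m_t=\sum_{s=1}^t\gamma\mathscr H\mathscr P^{t-s}\xi_s,\qquad e_t=\sum_{s=1}^t\gamma\mathscr H\mathscr P^{t-s}\rho_s .$$
For $\lambda\in[0,1]$, we have $\lambda(1-\lambda)^j\le1/(j+1)$ and $\sum_{j\ge0}\lambda^2(1-\lambda)^{2j}\le\lambda$. Also $\sum_k\mu_k\lesssim1$. These facts and the power laws give
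$$\|e_t\|_F\lesssim\varepsilon\log N,\qquad \mathbb E\|m_t\|_F^2\lesssim\gamma/B,\qquad \|\mathscr P^tK\|_F\lesssim(1+\gamma t)^{-q/(4b)}. \tag{14}$$

*Step 2: the two recursions agree with high probability.* Take $p=21\log N$. For real martingale differences $d_s$, Burkholder's inequality gives $\|\sum_sd_s\|_{L^p}^2\le p^2\sum_s\|d_s\|_{L^p}^2$. With (3), this yields
$$\|(m_t)_{kl}\|_{L^p}^2\lesssim\gamma\mu_k\mu_l(\log N)^4.$$
By Minkowski's inequality, the $L^p$ norm of $\|m_t\|_F$ is $O(\sqrt\gamma\,(\log N)^2)=o(1)$. Markov's inequality and a union bound show that $\max_{t\le L}\|m_t\|_F\le(1-\kappa)/4$, except with probability at most $N^{-20}$.

The matrix $K-\mathscr P^tK$ is diagonal with entries in $[0,\kappa_i]$, and $\|J\|_F+\|e_t\|_F=o(1)$. On the event above, (13) therefore gives $Z'_t\in\mathcal G$, and hence $Z'_t=Z_t$, for all $t\le L$.

By (3) and (13), the $L^4$ norms of $\|Z_t\|_F$ and $\|Z_t'\|_F$ are $O(N)$. Cauchy–Schwarz gives $\mathbb E\|\bar Z-\bar Z'\|_F^2\lesssim N^{-8}=o(\beta(B)^2)$. It remains to prove (4) for $\bar Z'$.

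*Step 3: averaging.* Let $\mathscr A=L^{-1}\sum_{t<L}\mathscr P^t$. It multiplies entry $(k,l)$ by a number in $[0,1]$ of order $\min\{1,(R\mu_k\mu_l)^{-1}\}$. Averaging (13) gives $K-\bar Z'=X+\bar m+\bar e$, where
$$X=\mathscr AK+(I-\mathscr A)J,\qquad \bar m=\frac1L\sum_{s=1}^{L-1}(I-\mathscr P^{L-s})\xi_s,\qquad \bar e=\frac1L\sum_{s=1}^{L-1}(I-\mathscr P^{L-s})\rho_s .$$
The matrix $X$ is deterministic and $\mathbb E\bar m=0$. Thus $\mathbb E\|X+\bar m\|_F^2=\|X\|_F^2+\mathbb E\|\bar m\|_F^2$. Orthogonality of martingale differences gives
$$\mathbb E\|\bar m\|_F^2\asymp\frac1{BL^2}\sum_{k,l}\sum_{s=1}^{L-1}\big(1-(1-\gamma\mu_k\mu_l)^s\big)^2\asymp\frac{d_{\rm prod}(R,M)}N. \tag{15}$$

Each $I-\mathscr P^{L-s}$ is a contraction. Using (13), (14) and $q<4b$,
$$\begin{aligned}(\mathbb E\|\bar e\|_F^2)^{1/2}&\lesssim\frac\varepsilon L\sum_{t<L}(\mathbb E\|Z'_t-K\|_F^2)^{1/2}\\&\lesssim\varepsilon\big(R^{-q/(4b)}+\beta(B)+B^{-1/2}+\varepsilon\log N\big)=o\big(R^{-q/(4b)}+\beta(B)\big).\end{aligned} \tag{16}$$
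The last step uses $\varepsilon B^{-1/2}=B^{-11/10}$, $\varepsilon^2\log N\le B^{-31/30}$ and $\beta(B)\ge1/B$.

*Step 4: the two biases do not cancel.* Splitting the sum at $i=R^{1/(2b)}$ and using $q<4b$,
$$M^{-q}+\|\mathscr AK\|_F^2\asymp M^{-q}+\sum_{i\le M}i^{-q-1}\min\{1,i^{4b}/R^2\}\asymp M^{-q}+R^{-q/(2b)}. \tag{17}$$
Fix $i\in\mathcal T$. Then $X_{ii}=J_{ii}+O(1/R)$, and $|J_{ii}|\asymp\beta(B)$ by Lemma 2. So $\beta(B)\lesssim\|X\|_F+1/R$. By (17),
$$R^{-q/(4b)}\lesssim M^{-q/2}+\|X\|_F+\|J\|_F\lesssim M^{-q/2}+\|X\|_F+1/R.$$
Since $1/R=o(R^{-q/(4b)})$, the terms $1/R$ can be absorbed. The triangle inequality gives the reverse bound, so
$$M^{-q}+\|X\|_F^2\asymp M^{-q}+R^{-q/(2b)}+\beta(B)^2 .$$
Together with (15) and (16), this proves (4). ∎

## D SGD with Small Batches

**Lemma 4.** *Under Assumptions 1–3, (4) holds when $2\le B\le(\log N)^6$.*

*Proof.* Here $\beta(B)^2\gtrsim(\log N)^{-12}$. Since $d_{\rm prod}\le R(\sum_k\mu_k)^2$, we have $d_{\rm prod}/N\lesssim\gamma$. For large $C_0$, this term and $R^{-q/(2b)}$ are both $o(\beta(B)^2)$. It suffices to show that $\mathbb E\|\bar Z-K\|_F^2\asymp\beta(B)^2$.

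Fix a constant $B_0$ such that (5) and $\|Z_B^\star-K\|_F\asymp\beta(B)$ hold for all $B\ge B_0$.

*Step 1: coercivity.* We have $F_B^\to(Z)+\log B\ge\mathbb E(u^\top(y_2-y_1))_+$. Given $x$, the variable $u^\top(y_2-y_1)$ is Gaussian, with mean at least $-|u||Kx|$ and variance at least $|u|^2$. On $\{|Kx|\le C\}$, its positive part thus has conditional mean at least a constant times $|u|$.

Since $\mathbb E|u|^2=\|Z\|_F^2$ and $\mathbb E|u|^4\le3\|Z\|_F^4$, Hölder's inequality gives
$$\mathbb E\big[|u|\mathbf 1_{|Kx|\le C}\big]\ge\|Z\|_F\big(3^{-1/2}-\mathbb P(|Kx|>C)^{1/2}\big).$$
Taking $C$ large, we obtain
$$F_B(Z)+\log B\gtrsim\|Z\|_F. \tag{18}$$
So a minimizer $Z^\star$ exists, and its value satisfies $F^\star\le F_B(0)=0$. Moreover $\|Z^\star\|_F\lesssim1$. This follows from (18) if $B<B_0$, and from Theorem 2 otherwise.

*Step 2: a comparator.* Let $Z^\circ$ keep only the leading $k\times k$ block of $Z^\star$, with $Z^\circ=Z^\star$ if $k\ge M$. Condition on the first $k$ coordinates of all samples. Under $Z^\star$, the conditional mean of a negative score is its value under $Z^\circ$. For a positive score, it is that value plus $\sum_{k<i\le M}Z^\star_{ii}\kappa_i$.

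Each row or column loss is convex in the scores and 1-Lipschitz in the positive score. Jensen's inequality and Cauchy–Schwarz give $F_B(Z^\circ)-F^\star\lesssim k^{-q/2}$. Also, $A^\circ=\Sigma^{-1/2}Z^\circ\Sigma^{-1/2}$ satisfies $\|A^\circ\|_F^2\lesssim k^{2b}$.

For every $A$, we have $\|\nabla\ell(A)\|_F^2\le\sum_{i,j}\mu_i\mu_j\bar g_{ij}^2$. Let $W$ be the $L^2$ norm of this bound, so that $W\lesssim\log^2(eB)$ by (3). With $k=\lceil R^{1/(4b)}\rceil$ and $C_0$ large,
$$\Delta:=F_B(Z^\circ)-F^\star+\frac{\|A^\circ\|_F^2}R+\gamma W\lesssim R^{-q/(8b)}+\gamma\log^2(eB)=o(\beta(B)^2).$$

*Step 3: convergence of the loss.* Let $\nu_t$ be $\nabla\ell_t(A_{t-1})$ minus its conditional mean. By convexity,
$$\begin{aligned}\|A_t-A^\circ\|_F^2\le{}&\|A_{t-1}-A^\circ\|_F^2-2\gamma\big(F_B(Z_{t-1})-F_B(Z^\circ)\big)\\&-2\gamma\langle\nu_t,A_{t-1}-A^\circ\rangle+\gamma^2\|\nabla\ell_t(A_{t-1})\|_F^2 .\end{aligned}$$
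Taking expectations shows that $\mathbb E\|A_t-A^\circ\|_F^2\le2R\Delta$ for $t\le L$. Summing the inequality and applying Jensen's inequality gives
$$\begin{aligned}0\le F_B(\bar Z)-F^\star\le{}&F_B(Z^\circ)-F^\star+\frac{\|A^\circ\|_F^2}{2R}+\frac\gamma{2L}\sum_{t=1}^L\|\nabla\ell_t(A_{t-1})\|_F^2\\&-\frac1L\sum_{t=1}^L\langle\nu_t,A_{t-1}-A^\circ\rangle .\end{aligned}$$
The martingale term has second moment at most $2WR\Delta/L=2\gamma W\Delta\le2\Delta^2$. Therefore
$$\|F_B(\bar Z)-F^\star\|_{L^2}\lesssim\Delta. \tag{19}$$

*Step 4: conclusion.* If $B\ge B_0$, then (5) and (19) give $\mathbb E\|\bar Z-Z^\star\|_F^2\lesssim\Delta+\Delta^2=o(\beta(B)^2)$. The claim follows because $\|Z^\star-K\|_F\asymp\beta(B)$.

If $B<B_0$, then $\beta(B)\asymp1$, and (18) with (19) gives the upper bound. For the lower bound, let $\|D\|_F=1$. The first two derivatives of $F_B^\to$ in direction $D$ are bounded in absolute value by $2\mathbb E\max_j|x^\top Dy_j|$ and $\mathbb E\max_j|x^\top Dy_j|^2$. Both are $O(1)$, so $F_B$ and $\nabla F_B$ are globally $O(1)$-Lipschitz. By Lemma 1,
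$$F_B(K)-F^\star\gtrsim\|J\|_F^2\gtrsim1.$$
Now (19) yields $\mathbb E\|\bar Z-K\|_F\gtrsim F_B(K)-\mathbb EF_B(\bar Z)\gtrsim1$. ∎

## E Auxiliary Lemmas

This section uses only Appendix A.1 and Proposition 1. Throughout, $B\ge4$ and $Z\in\mathcal G$.

**Lemma 5 (Softmax weights).** *Let $\mathcal B$ be the event that $\sum_{l\ge2,\,l\ne j}w_l<B/16$ for some $j\ge2$. Off this event, $p_j\le16w_j/B$ for all $j\ge1$. Moreover:*

*(a) $\mathbb P(\mathcal B)\lesssim B^{-1-c}$ for a constant $c>0$.*

*(b) $\mathbb E(p_1+Q)\lesssim B^{-0.61}$.*

*(c) If $f(x,y_1)$ and $f(x,y_2)$ have bounded moments, so does $\sum_jp_j|f(x,y_j)|$.*

*Proof.* (a) Split the negatives into two groups, each of size at least $B/4$. On $\mathcal B$, the average weight in one of the groups is below $1/4$. Put $T=e^{|u|^2/2}$. Under the conditional law tilted by $w_j$, the median of $w_j$ is $T$. Hence $\mathbb E[w_j\mathbf 1_{w_j\le T}\mid x]=1/2$.

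The multiplicative Chernoff bound for the variables $w_j\mathbf 1_{w_j\le T}/T\in[0,1]$ gives
$$\mathbb P(\mathcal B\mid x)\le2e^{-B/(64T)}\lesssim(T/B)^{1+c}.$$
Choose $c>0$ with $(1+c)\kappa'^2<1$, and integrate using (2).

(b) Let $a=0.61$, so that $a+a^2<1$. By (2), $\mathbb Ew_2^{1+a}\lesssim1$. For the positive,
$$\mathbb E[w_1^a\mid x]\le\exp\Big(a\,u^\top Kx+\frac{a^2-a}2|u|^2\Big)\le\exp\Big(\frac{a|Kx|^2+a^2|u|^2}2\Big),$$
so (2) also gives $\mathbb Ew_1^a\lesssim1$. Off $\mathcal B$, we have $p_1\le(16w_1/B)^a$ and $p_j^2\le(16w_j/B)^{1+a}$. On $\mathcal B$, use $p_1+Q\le1$ and part (a).

(c) By Jensen's inequality, it suffices to bound the mean and apply that bound to powers of $|f|$. The mean is at most
$$\mathbb E|f(x,y_1)|+16\,\mathbb E\big[w_2|f(x,y_2)|\big]+\mathbb P(\mathcal B)^{1/2}\big(\mathbb E\max_jf(x,y_j)^2\big)^{1/2}.$$
The second term is bounded because $\mathbb Ew_2^{1.61}\lesssim1$. The third is bounded by (a). ∎

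**Lemma 6 (InfoNCE is nearly quadratic).** *The map $\rho$ is $O(\varepsilon)$-Lipschitz on $\mathcal G$ in Frobenius norm.*

*Proof.* Let $f$ be one of $p_1$, $Q$ and $p_1(1-p_1)$, and let $\|D\|_F=1$. Since $\partial_Dp_j=p_j\,x^\top D(y_j-\sum_lp_ly_l)$,
$$|f|+|\partial_Df|\le(p_1+Q)\big(1+4\max_j|x^\top Dy_j|\big).$$
For a unit vector $e$ and a large constant $p$, Hölder's inequality and Lemma 5(b) give
$$\mathbb E\big[(|f|+|\partial_Df|)(e^\top x)^2\big]\lesssim B^{-0.61(1-1/p)+1/(2p)}\le\varepsilon.$$
Thus $\mathbb E[fxx^\top]$ and its derivative in direction $D$ have operator norm $O(\varepsilon)$. In Proposition 1, these matrices multiply affine functions of $Z$ whose values and derivatives on $\mathcal G$ have bounded Frobenius norm. The product rule gives $\|\partial_D\rho\|_F\lesssim\varepsilon$, and $\mathcal G$ is convex. ∎

**Lemma 7 (Gradient noise with shared negatives).** *For large $B$, $\operatorname{Var}g_{kl}(Z)\asymp1/B$, uniformly in $k$, $l$ and $Z\in\mathcal G$.*

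*Proof. Upper bound.* By symmetry, it suffices to treat $g^\to_{kl}$. The term $B^{-1}\sum_ix_{ik}y_{il}$ has variance at most $2/B$. We show that $U=\sum_ix_{ik}\bar y_{il}$ has variance $O(B)$.

The covariance of the whole batch is at most $2I$. The Gaussian Poincaré inequality therefore gives
$$\operatorname{Var}U\le2\sum_i\mathbb E|\nabla_{x_i}U|^2+2\sum_j\mathbb E|\nabla_{y_j}U|^2 .$$
Writing $\mathbf e_k$ for the coordinate vectors, we have
$$\nabla_{x_i}U=\bar y_{il}\mathbf e_k+x_{ik}\sum_jp_{ij}(y_{jl}-\bar y_{il})Zy_j,$$
$$\nabla_{y_j}U=\sum_ip_{ij}v_{ij},\qquad v_{ij}=x_{ik}\big(\mathbf e_l+(y_{jl}-\bar y_{il})u_i\big).$$
By Lemma 5(c), the variables $\bar y_{il}$, $|\nabla_{x_i}U|$ and $|v_{ij}|$ have bounded moments. So the derivatives in the $x_i$ contribute $O(B)$. The terms $i=j$ in $\nabla_{y_j}U$ also contribute $O(B)$ in total.

Let $\mathcal B_i$ be the event of Lemma 5 for anchor $i$. Since $\sum_jp_{ij}=1$, the anchors for which it occurs contribute at most
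$$\mathbb E\sum_j\Big(\sum_i\mathbf 1_{\mathcal B_i}p_{ij}|v_{ij}|\Big)^2\le B\sum_i\mathbb E\Big[\mathbf 1_{\mathcal B_i}\max_{i',j}|v_{i'j}|^2\Big]\lesssim B^{2+2/p}\,\mathbb P(\mathcal B)^{1-1/p}.$$
For a large constant $p$, this is $O(B)$ by Lemma 5(a).

For the other anchors $i\ne j$, we have $p_{ij}\le\min\{1,16w_{ij}/B\}$. Expanding the square bounds their contribution, for each $j$, by
$$16\,\mathbb E\big[w_{12}|v_{12}|^2\big]+256\,\mathbb E\big[w_{13}w_{23}|v_{13}||v_{23}|\big].$$
The first term is bounded by Hölder's inequality. For the second, integrate out $y_3$. For $a>1$,
$$\mathbb E[(w_{13}w_{23})^a\mid x_1,x_2]=e^{a^2|u_1+u_2|^2/2-a(|u_1|^2+|u_2|^2)/2}\le e^{(2a^2-a)(|u_1|^2+|u_2|^2)/2}.$$
As $\kappa'<1$, we can choose $a>1$ with $(2a^2-a)\kappa'^2<1$. Then (2) and Hölder's inequality bound the second term. Summing over $j$ gives $\operatorname{Var}U\lesssim B$.

*Lower bound.* For a matched pair, define $(x',y')$ by $x=x'+Ky'$ and $y=Kx'+y'$. Then $x'$ is independent of $y$, $y'$ is independent of $x$, and $\mathbb Ex'x^\top=\mathbb Ey'y^\top=I$. The variable $T=x'_ky'_l-\mathbb Ex_k'y_l'$ has bounded moments. Substituting $x'=x-Ky'$ or $y'=y-Kx'$, and using Isserlis' formula, gives
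$$\mathbb E[T\mid x]=\mathbb E[T\mid y]=0,\qquad \mathbb E[Tx_ky_l]=1 .$$

Let $T_i$ be this statistic for pair $i$. For $i\ne1$, the $i$th summand of $g^\to$ does not involve $x_1$, so it is orthogonal to $T_1$. For $i=1$, write $\bar y_1=\hat y+p_{11}(y_1-\hat y)$, where $\hat y$ is the softmax average over the negatives alone. The vector $\hat y$ does not involve $y_1$. Hence
$$\operatorname{Cov}\Big(g^\to_{kl},\sum_iT_i\Big)=\mathbb E\big[T_1x_{1k}(\bar y_{1l}-y_{1l})\big]=-1+\mathbb E\big[T_1x_{1k}\,p_{11}(y_{1l}-\hat y_l)\big].$$
Since $|y_{1l}-\hat y_l|\le2\max_j|y_{jl}|$, Cauchy–Schwarz and Lemma 5(b) show that the last expectation is $O(B^{-0.3}\sqrt{\log B})$.

The same argument applies with the views exchanged. Thus $\operatorname{Cov}(g_{kl},\sum_iT_i)=-1+o(1)$, while $\operatorname{Var}\sum_iT_i\lesssim B$. Cauchy–Schwarz gives $\operatorname{Var}g_{kl}\gtrsim1/B$. ∎
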